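\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Var}{\operatorname{Var}}

\title{Efficient and Minimax Optimal Estimation of\\ Structural Nested Mean Models for Modified Treatment Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modified treatment policies (MTPs) assign a treatment that depends on the one a subject would otherwise have taken. \citet{shahn2025} proposed Structural Nested Mean Models (SNMMs) for their time-varying effects, with an estimator based on density ratios. We show that these models restrict the data only within orbits of the policy map. This leads to doubly robust estimators that need no density ratio, allow any measurable policy, and attain the semiparametric efficiency bound, which we give explicitly. We then let the nuisance fits converge at different rates at different visits. Suppose the product of the two nuisance errors is of smaller order than $n^{-1/2}$ at the visits in a set $S$ and of larger order at the others. Root-$n$ estimation is possible if and only if a matrix built from the visits in $S$ is nonsingular. In that case the exact local minimax risk is given by the efficiency bound of the model that keeps only the restrictions at those visits. For linear blips we also find the minimax rate when root-$n$ estimation fails. The results carry over to lagged effects under parallel trends.
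\end{abstract}

\section{Introduction}
Many realistic interventions adjust the treatment that a subject would have received, for example by adding a fixed amount to a dose or by enforcing a minimum. They are known as modified treatment policies, or MTPs \citep{munoz2012,haneuse2013,young2014}. \citet{richardson2013} gave conditions that identify their effects when treatment varies over time, and \citet{diaz2023} constructed efficient estimators of the mean outcome. Later work allows policies that use earlier natural values \citep{diaz2026} and bounds the mean when positivity fails \citep{koo2026}. To describe how MTP effects vary with history, \citet{shahn2025} adapted the Structural Nested Mean Models (SNMMs) of \citet{robins1994,robins2004}. His main theorem (Theorem 2 there) states that a score built from the adjoint of the policy operator is Neyman orthogonal and yields an asymptotically normal estimator. It does not address efficiency, and the adjoint need not exist, as happens for threshold policies. Moreover, with more than one visit the score is orthogonal only if the estimated pseudo-outcomes are held fixed (Section \ref{sec:examples}).

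In this paper, we strengthen that theorem in three ways. First, we give scores that are orthogonal and doubly robust at every visit, with no adjoint or positivity condition. Second, we find the efficient score by an explicit recursion. Third, and this is our main result, we prove that the resulting estimator is optimal among all estimators when only the accuracy of the nuisance fits is known. This gives a necessary and sufficient condition for root-$n$ estimation, the exact minimax risk when the condition holds, and, for linear blips, the minimax rate when it fails.

We draw on several earlier ideas. Our scores are g-estimating functions in the sense of \citet{robins1994}, who also derived the efficient score of ordinary SNMMs; \citet{lewis2021} combined g-estimation with the cross-fitting of \citet{chernozhukov2018}. \citet{hines2023} linked weighted derivative effects, an infinitesimal analogue of shifts, to partially linear models. \citet{ai2012} expressed the efficiency bound for general sequential moment restrictions with unknown functions as a variational problem, which our recursion solves for the present model. The structure-agnostic minimax framework is due to \citet{balakrishnan2023}, and \citet{jin2025} proved lower bounds in it for the partially linear model. Those bounds concern a single treatment and hold up to constants. \citet{gu2026} and \citet{hu2026} obtain refined single-treatment rates when the learners' function classes are also available, which is a different problem from ours. We know of no earlier result that gives the exact constant with visit-specific nuisance rates, even for ordinary SNMMs, which our theorems include.

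The paper proceeds as follows. Section \ref{sec:notation} sets up the model and reduces it to a restriction on the observed law. Section \ref{sec:exch} presents the estimators and their optimality under exchangeability, and Section \ref{sec:pt} treats parallel trends. Section \ref{sec:examples} works through examples and Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Notation, MTPs, and SNMMs}\label{sec:notation}
We observe $n$ independent copies of a Euclidean vector $O=(L_0,A_0,\ldots,L_{K-1},A_{K-1},L_K)$, where $L_t$ denotes covariates and $A_t$ the treatment at visit $t\in\cT=\{0,\ldots,K-1\}$. The real outcome $Y$ is a function of $O$. Write $H_t=(\bar L_t,\bar A_{t-1})$ for the history, so that $H_K=O$, and $\pi_t$ for the law of $A_t$ given $H_t$. Sample means are denoted by $\Pn$. Statements about random variables, including their measurability, hold up to null sets.

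An MTP $g$ consists of Borel rules $g_t(h,a)$ that replace the natural treatment value $a$. Let $Y^{(t)}=Y(\bar A_t,\underline g)$ be the (integrable) counterfactual outcome when $g$ is followed after visit $t$. Thus $Y^{(-1)}=Y(g)$, and $Y^{(K-1)}=Y$ by consistency. We take \emph{MTP exchangeability} to mean that there are Borel functions $\mu_t$ with
\begin{equation}\label{eq:exch}
E[Y^{(t)}|H_t,A_t]=\mu_t(H_t,A_t),\qquad E[Y^{(t-1)}|H_t,A_t]=\mu_t(H_t,g_t(H_t,A_t)).
\end{equation}
This is the sequential form of the assumption of \citet{haneuse2013}: subjects moved to a treatment value respond, on average, like subjects with the same history who took it naturally. The SNMM of \citet{shahn2025} specifies the blips
\begin{equation}\label{eq:snmm}
\mu_t(h,a)-\mu_t(h,g_t(h,a))=\gamma_t(h,a;\psi^*)\quad\text{for all }(h,a),
\end{equation}
where $\gamma_t$ is known, vanishes when $g_t(h,a)=a$, and is indexed by $\psi$ in an open subset of $\mathbb R^p$.

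Call a Borel function $f$ \emph{invariant} at visit $t$ if $f(h,g_t(h,a))=f(h,a)$ for all $(h,a)$, that is, if $f$ is constant along orbits of the policy. Let $\cG_t$ be generated by the variables $f(H_t,A_t)$ with $f$ invariant. Every $\cG_t$-measurable variable has this form. With $\cH_t=\sigma(H_t)$, $\cF_t=\sigma(H_t,A_t)$ and $\cF_K=\cH_K$, we have
\[
\cH_t\subset\cG_t\subset\cF_t\subset\cH_{t+1}.
\]
A \emph{primitive} of the blip is a Borel function $\Gamma_t$ with
\begin{equation}\label{eq:prim}
\Gamma_t(h,a;\psi)-\Gamma_t(h,g_t(h,a);\psi)=\gamma_t(h,a;\psi).
\end{equation}
By (\ref{eq:snmm}), a value of $\psi$ with no primitive cannot be the true value. We therefore assume that primitives exist, and that they have been chosen twice continuously differentiable in $\psi$. If the blips are linear in $\psi$, we combine the primitives at the coordinate vectors to make $\Gamma_t$ linear too. For common policies $\Gamma_t$ is explicit and $\cG_t=\sigma(H_t,N_t)$ for a simple orbit label $N_t$.
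\begin{itemize}
\item For a shift $g_t(h,a)=a+\delta$ with $\delta>0$, take $N_t=A_t\bmod\delta$. The blip $-\delta\psi^\top s(h)$ has primitive $a\psi^\top s(h)$. For any other blip, set $\Gamma_t=0$ on $[0,\delta)$ and extend it by (\ref{eq:prim}).
\item For a threshold $g_t(h,a)=\max(a,\delta)$, or any rule that changes nothing when applied a second time, take $N_t=g_t(H_t,A_t)$ and $\Gamma_t=\gamma_t$. Rules that ignore $a$ give ordinary SNMMs, with $\cG_t=\cH_t$.
\item For $g_t(h,a)=a+2\cdot\mathbf 1\{a<10\}$, the label is the first iterate of $A_t$ that is at least $10$, and $\Gamma_t$ is the sum of the blips along the iterates.
\end{itemize}
Define
\[
U_t(\psi)=Y-\Gamma_t(H_t,A_t;\psi)-\sum_{j>t}\gamma_j(H_j,A_j;\psi),\qquad U_K(\psi)=0.
\]
We will often use that $U_t-U_{t+1}$ is $\cF_{t+1}$-measurable. Throughout, we assume:
\begin{itemize}
\item[(R)] On a closed ball centered at $\psi^*$, the variables $Y$, $\gamma_t$, $\Gamma_t$ and their first two $\psi$-derivatives are dominated by a variable with finite fourth moment.
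\end{itemize}

\begin{lemma}\label{lem:model}
Under (\ref{eq:exch}) and (\ref{eq:snmm}), $E[Y(g)]=E[Y-\sum_t\gamma_t(H_t,A_t;\psi^*)]$, and $\psi=\psi^*$ satisfies
\begin{equation}\label{eq:star}
E[U_t(\psi)|\cF_t]\ \text{ is $\cG_t$-measurable}
\end{equation}
for every $t\in\cT$. Conversely, if a law of $O$ satisfies (\ref{eq:star}) at $\psi^*$ for every $t$, then there are $Y^{(t)}$ and $\mu_t$ satisfying (\ref{eq:exch}) and (\ref{eq:snmm}).
\end{lemma}

Let $\cM$ be the set of pairs $(P,\psi)$ satisfying (\ref{eq:star}) at every visit. Say that \emph{positivity} holds if the law of $(H_t,g_t(H_t,A_t))$ is absolutely continuous with respect to that of $(H_t,A_t)$ for each $t$. The proof of Lemma \ref{lem:model} shows that, among laws with positivity, $\cM$ is exactly the observed data model of \citet{shahn2025}. We do not require positivity. If the policy leaves the support of the data, however, the causal interpretation relies on (\ref{eq:snmm}) holding there.

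\section{Estimation and Optimality Under Exchangeability Assumptions}\label{sec:exch}
\subsection{Point Exposure Setting}
Take $K=1$ and omit time subscripts. Lemma \ref{lem:model} says that
\[
E[Y|L,A]=\Gamma(L,A;\psi^*)+b(L,A)
\]
for an unrestricted invariant function $b$. For linear blips this is the partially linear model \citep{robinson1988,chamberlain1992}, with the orbit of $A$ as an additional covariate. It suggests the scores $d\{Y-\Gamma(L,A;\psi)-b\}$ with $E[d|\cG]=0$. These compare subjects on the same orbit and involve no density ratio.

\citet{shahn2025} starts from an index function $q$ and its adjoint $\tilde q$, defined by
\begin{equation}\label{eq:adj}
E[\tilde q\,f(L,A)]=E[q\,f(L,g(L,A))]\quad\text{for all bounded }f.
\end{equation}
At the truth his score is $(q-\tilde q)(Y-\mu)$. Taking $f$ invariant in (\ref{eq:adj}) gives $E[q-\tilde q|\cG]=0$, so his point exposure scores are of the form above.

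\subsection{Time-Varying Treatments}
Define
\[
b_t=E[U_t(\psi^*)|\cG_t],\quad R_t=U_t(\psi^*)-b_t,\quad W_t=-\partial_\psi U_t(\psi^*),\quad X_t=E[W_t|\cF_t],
\]
with $R_K=0$ and $W_K=0$. Call $d=(d_t)_{t\in\cT}$ \emph{admissible} if each $d_t$ is an $\cF_t$-measurable vector in $\mathbb R^p$ with finite fourth moment and $E[d_t|\cG_t]=0$. For such $d$, put
\[
\phi_d=\sum_t d_tR_t,\qquad G_d=\sum_tE[d_tW_t^\top],\qquad \Sigma_d=\Var(\phi_d).
\]
Split the sample into a fixed number of folds of nearly equal size. For each fold, use the other folds to fit functions $\hat d_t$ of $(H_t,A_t)$ and invariant functions $\hat b_t(\psi)$. We estimate $\psi^*$ by a root of
\begin{equation}\label{eq:ee}
\Phi_n(\psi)=\Pn\sum_t\hat d_t\{U_t(\psi)-\hat b_t(\psi)\}.
\end{equation}
Visits with $d_t=0$ may be omitted. Norms and expectations of fitted functions refer to a new observation, with the fits held fixed.

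\begin{theorem}[Doubly robust estimator]\label{thm:dr}
Let $(P,\psi^*)\in\cM$ and let $d$ be admissible.
\begin{enumerate}
\item \textbf{Double robustness and orthogonality.} For all square integrable $\cF_t$-measurable $d_t'$ and $\cG_t$-measurable $b_t'$,
\begin{equation}\label{eq:bias}
E\sum_td_t'\{U_t(\psi^*)-b_t'\}=\sum_tE\big[E(d_t'|\cG_t)\,(b_t-b_t')\big].
\end{equation}
Hence the score is Neyman orthogonal at $(d,b)$. It is unbiased if, at each visit, either $E(d_t'|\cG_t)=0$ or $b_t'=b_t$.
\item \textbf{Asymptotic normality.} Suppose that $G_d$ is invertible and that, in each fold,
\[
\|\hat d_t-d_t\|_4+\|\hat b_t(\psi^*)-b_t\|_4=o_p(1).
\]
Suppose also that $\hat b_t(\psi)$ has two continuous $\psi$-derivatives whose suprema over the ball in (R) are $O_p(1)$ in $L_4$. Let $B_n$ be the maximum over folds of
\[
\sum_t\|E(\hat d_t|\cG_t)\|_2\,\|\hat b_t(\psi^*)-b_t\|_2.
\]
Then (\ref{eq:ee}) has a consistent root, and every consistent root satisfies
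\[
\hat\psi-\psi^*=G_d^{-1}\Pn\phi_d+O_p(B_n)+o_p(n^{-1/2}).
\]
If $B_n=o_p(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi^*)\rightsquigarrow N(0,G_d^{-1}\Sigma_dG_d^{-\top})$, and the sandwich variance estimator is consistent.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:dr}. \end{proof}

We next choose $d$. It will be important to allow estimators that use only a subset $S\subset\cT$ of the visits. Let
\[
J_S=\sum_{t\in S}E[\Var(X_t|\cG_t)],\qquad \varepsilon_t=R_t-R_{t+1},\qquad \sigma_t^2=E[\varepsilon_t^2|\cF_t].
\]
Put $\cG_t^S=\cG_t$ for $t\in S$ and $\cG_t^S=\cF_t$ otherwise. Starting from $\bar v_K=0$ and $\bar x_K=0$, compute backward in time
\begin{equation}\label{eq:back}
\begin{aligned}
v_t&=\sigma_t^2+E[\bar v_{t+1}|\cF_t], &\qquad \bar v_t&=1/E[1/v_t\,|\,\cG_t^S],\\
x_t&=E[W_t-W_{t+1}+\bar x_{t+1}|\cF_t], &\bar x_t&=\bar v_t\,E[x_t/v_t\,|\,\cG_t^S].
\end{aligned}
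\end{equation}
Then, starting from $C_{-1}=0$, compute forward in time
\begin{equation}\label{eq:forward}
C_t=\frac{x_t-\bar x_t+\bar v_tC_{t-1}}{v_t},\qquad d_t^S=C_t-C_{t-1}.
\end{equation}

\begin{theorem}[Optimal index functions]\label{thm:opt}
Let $(P,\psi^*)\in\cM$, and suppose each $\sigma_t^2$ is bounded away from zero and infinity.
\begin{enumerate}
\item \textbf{Information.} The index $d^S$ is admissible, vanishes outside $S$, and satisfies
\[
G_{d^S}=\Sigma_{d^S}=I_S:=\sum_{t\in S}E\left[\frac{(x_t-\bar x_t)(x_t-\bar x_t)^\top}{v_t}\right].
\]
\item \textbf{Smallest variance.} If $d$ is admissible, vanishes outside $S$ and has $G_d$ invertible, then $I_S$ is invertible and $G_d^{-1}\Sigma_dG_d^{-\top}\succeq I_S^{-1}$.
\item \textbf{Identification.} The matrices $I_S$ and $J_S$ have the same null space. For linear blips, $\psi^*$ is the only $\psi$ with $(P,\psi)\in\cM$ if and only if $J_\cT$ is nonsingular.
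\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:opt}. \end{proof}

When the $\sigma_t^2$ are constants, the recursion gives $x_t=X_t$ and
\begin{equation}\label{eq:homo}
d_t^S=\frac{X_t-E[X_t|\cG_t]}{\sum_{j\ge t}\sigma_j^2}\qquad(t\in S).
\end{equation}
Algorithm \ref{alg} implements the general case. Only the regressions in lines 2 and 5, at visits in $S$, enter $B_n$. The others need only be consistent. Indeed, suppose that the variables in (R) are bounded, that fits are truncated to bounded ranges with variances kept away from zero, and that each regression is $L_2$-consistent for the conditional mean of its input. Conditional expectation is a contraction, and the remaining operations are Lipschitz on these ranges. Hence $\hat d_t\to d_t^S$ in $L_2$, and by boundedness in $L_4$. For linear blips, the index $X_t-E[X_t|\cG_t]$, $t\in S$, has $G_d=J_S$ and can supply the preliminary estimate.

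\begin{algorithm}[H]
\caption{Cross-fitted efficient estimator using the visits in $S$}\label{alg}
\begin{algorithmic}[1]
\For{each fold, using the data outside it}
\State For each $t$, regress $U_t(\psi)$ on $(H_t,N_t)$ to get $\hat b_t(\psi)$. For linear blips, regress $Y$ and $W_t$.
\State At a consistent preliminary estimate of $\psi^*$, form $\hat W_t$ and $\hat\varepsilon_t$, and regress $\hat\varepsilon_t^2$ on $(H_t,A_t)$.
\State Run (\ref{eq:back}) and (\ref{eq:forward}) with fitted regressions to get $\tilde d_t$, $t\in S$.
\State Subtract from $\tilde d_t$ its fitted regression on $(H_t,N_t)$ to get $\hat d_t$.
\EndFor
\State Solve (\ref{eq:ee}), summing over $t\in S$, and compute the sandwich variance.
\end{algorithmic}
\end{algorithm}

\subsection{Minimax Optimality}
We now ask whether any estimator, of whatever form, can do better. In particular, can a visit with poor nuisance fits still contribute some information? Following \citet{balakrishnan2023}, we represent the fitted model by a fixed pair $(P^\circ,\psi^\circ)\in\cM$ and consider all laws within the error of that fit. In this subsection $d^S$, $I_S$ and $J_S$ are computed at $(P^\circ,\psi^\circ)$, where we assume:
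\begin{itemize}
\item[(B1)] The dominating variable in (R) is bounded.
\item[(B2)] For some $c>0$ and every $t$, $\Var^\circ\{E^\circ[U_t(\psi^\circ)|\cH_{t+1}]\mid\cF_t\}\ge c$.
\item[(B3)] Some $\cG_0$-measurable variable, such as a baseline covariate, has a continuous distribution function.
\end{itemize}
Condition (B2) says that the data recorded after each treatment carry some new information about the outcome. It implies $\sigma_t^2\ge c$, because $E^\circ[R_t|\cH_{t+1}]=E^\circ[\varepsilon_t|\cH_{t+1}]$.

Let $\alpha_t$, $\beta_t$ and $\zeta$ be sequences in $n$ with $n^{-1/2}\ll\alpha_t,\beta_t\ll\zeta\ll1$, where $\ll$ means that the ratio tends to zero. Write $b_t^P(\psi)=E_P[U_t(\psi)|\cG_t]$. For $\Lambda=dP/dP^\circ$, the ratio of treatment densities is $\pi_t^P/\pi_t^{P^\circ}=E^\circ[\Lambda|\cF_t]/E^\circ[\Lambda|\cH_t]$. Let $\cN_n$ be the set of $(P,\psi)\in\cM$ such that $|\psi-\psi^\circ|\le\zeta$, $\|\Lambda-1\|_\infty\le\zeta$, and
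\begin{equation}\label{eq:radii}
\|b_t^P(\psi)-b_t^{P^\circ}(\psi)\|_2\le\alpha_t,\qquad \|\pi_t^P/\pi_t^{P^\circ}-1\|_2\le\beta_t\qquad(t\in\cT),
\end{equation}
with norms taken under $P^\circ$. Thus $\alpha_t$ and $\beta_t$ are the outcome and treatment errors at visit $t$, while the rest of the fit may converge arbitrarily slowly. If $P^\circ$ satisfies positivity, then so does every law in $\cN_n$ once $\zeta<1$.

Let $\hat\psi_S$ be a root of (\ref{eq:ee}) nearest to $\psi^\circ$, with $\hat d_t=d_t^S$ and $\hat b_t(\psi)=b_t^{P^\circ}(\psi)$. Set $\hat\psi_S=\psi^\circ$ if the ball in (R) contains no root. A loss $\ell\ge0$ is \emph{bowl-shaped} if its sublevel sets are convex and symmetric about zero. The infima below are over all estimators, which may depend on $P^\circ$, $\psi^\circ$ and the sequences.

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Assume (B1)--(B3). In parts 1 and 2, suppose that $\sqrt n\,\alpha_t\beta_t\to0$ for $t\in S$ and $\sqrt n\,\alpha_t\beta_t\to\infty$ for $t\notin S$.
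\begin{enumerate}
\item \textbf{Exact risk.} If $J_S$ is nonsingular, then for every bounded continuous bowl-shaped $\ell$,
\[
\lim_{n\to\infty}\ \inf_{\hat\psi}\sup_{(P,\psi)\in\cN_n}E_P\,\ell\big(\sqrt n(\hat\psi-\psi)\big)=\int\ell\,dN(0,I_S^{-1}),
\]
and $\hat\psi_S$ attains this limit.
\item \textbf{Impossibility.} If $J_S$ is singular, then for every $m>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\psi}\sup_{(P,\psi)\in\cN_n}P\big(\sqrt n|\hat\psi-\psi|>m\big)\ge\tfrac12.
\]
\item \textbf{Minimax rate.} Let the blips be linear and $J_\cT$ nonsingular. With no condition on the products $\alpha_t\beta_t$, put
\[
\rho_n=\min_{S:\,J_S\ \mathrm{nonsingular}}\ \max_{t\in S}\alpha_t\beta_t,\qquad r_n=\max(n^{-1/2},\rho_n).
\]
If $S_n$ attains the minimum, then $\hat\psi_{S_n}-\psi=O_p(r_n)$ uniformly over $\cN_n$. Conversely, for some $c_1>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\psi}\sup_{(P,\psi)\in\cN_n}P\big(|\hat\psi-\psi|>c_1r_n\big)\ge\tfrac12.
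\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:minimax}. \end{proof}

With $S=\cT$, part 1 identifies $I_\cT^{-1}$ as the semiparametric efficiency bound. For smaller $S$, it says that the restrictions (\ref{eq:star}) at the other visits do not reduce the worst-case risk at all, although they are known to hold. Part 3 shows that the rate need not be set by the worst visit. If a parameter is shared across visits and each visit identifies it, then $\rho_n$ is the \emph{smallest} of the products $\alpha_t\beta_t$.

The lower bounds rest on a decomposition. A law that slightly violates (\ref{eq:star}) at one visit is the exact average of two laws that satisfy it there, and these two laws have the same regressions and treatment mechanisms at every other visit. The choice between them is then hidden in fine cells of a baseline variable, a device familiar from \citet{robins1997} and \citet{robins2009}.

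\section{Estimation and Optimality Under Parallel Trends Assumptions}\label{sec:pt}
Suppose now that outcomes $Y_0,\ldots,Y_K$ are recorded and that, for $t<K$, the history $H_t$ contains $\bar Y_{t-1}$ but not $Y_t$ \citep{shahn2022,shahn2025}. Let $\gamma_{tk}$ be the blip of visit $t$ on $Y_k$, with $\gamma_{tt}=0$. Fix a horizon $k\ge1$ and put
\[
Y^{(t)}=Y_k(\bar A_t,\underline g)-Y_{k-1}(\bar A_t,\underline g).
\]
The MTP parallel trends assumption is (\ref{eq:exch}) for these counterfactual trends. It does not require (\ref{eq:exch}) for the outcome levels.

\begin{corollary}[Parallel trends]
Assume MTP parallel trends, and model the trend blips $\gamma_{tk}-\gamma_{t,k-1}$, $t<k$, as in (\ref{eq:snmm}). Then Theorems \ref{thm:dr}--\ref{thm:minimax} hold for the parameter of this model, with $Y=Y_k-Y_{k-1}$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:model} with $K=k$, placing $Y_{k-1}$ and $Y_k$ in the final block $L_K$. The theorems use the causal assumptions only through (\ref{eq:star}).
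\end{proof}

The corresponding score in \citet[Theorem 3]{shahn2025} uses one-step trends. The corollary covers every lag, since $\gamma_{tk}=\sum_{j=t+1}^k(\gamma_{tj}-\gamma_{t,j-1})$. When each horizon has its own parameter, stacking the expansions of Theorem \ref{thm:dr} gives joint inference.

\section{Examples}\label{sec:examples}
\subsection{Point exposure}
\paragraph{A threshold.} Let $g(a)=\max(a,\delta)$ and $\gamma(l,a;\psi)=\psi(\delta-a)_+$. Suppose $A$ is continuous given $L$ and $P(A<\delta)>0$. Taking $f=\mathbf 1\{a=\delta\}$ in (\ref{eq:adj}) shows that $q$ has no adjoint if $E[q\mathbf 1\{A<\delta\}]\ne0$. Our results still apply. With constant residual variance $\sigma^2$,
\[
d^\cT=\frac{\mathbf 1\{A<\delta\}\,(E[A|L,A<\delta]-A)}{\sigma^2},\qquad
I_\cT=\frac{E[\mathbf 1\{A<\delta\}\Var(A|L,A<\delta)]}{\sigma^2}>0.
\]
Under the conditions of Theorem \ref{thm:dr}, we can therefore estimate $\psi^*$, and by Lemma \ref{lem:model} also $E[Y(g)]$, at the root-$n$ rate.

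\paragraph{A shift.} Let $Y=\psi A+\sigma e$ with $A$ and $e$ independent standard normal, and take $g(a)=a+\delta$ and $\gamma=-\delta\psi$. The index $q=1$ used by the algorithm of \citet{shahn2025} has $\tilde q=r(A)$, where $r(a)=e^{\delta a-\delta^2/2}$. Its asymptotic variance is $\sigma^2(e^{\delta^2}-1)/\delta^2$. Ours is $\sigma^2/\omega$, where
\[
\omega=E[\Var(A|A\bmod\delta)]=1-\int_0^\delta\frac{f'(y)^2}{f(y)}\,dy
\]
and $f(y)=\delta^{-1}\{1+2\sum_{j\ge1}e^{-2\pi^2j^2/\delta^2}\cos(2\pi jy/\delta)\}$ is the density of $A\bmod\delta$. At $\delta=2$ the two variances are about $13.4\sigma^2$ and $1.001\sigma^2$.

\subsection{Time-varying treatment}
Let $Y=\psi_0A_0+\psi_1A_1+\sigma e$, with $A_0,A_1,e$ independent standard normal and $\psi_1\ne0$. Shift both treatments by $\delta$, so that $\gamma_t=-\delta\psi_t$. With $q_0=(1,0)^\top$ and $q_1=(0,1)^\top$, the first coordinate of the score in \citet[Theorem 2]{shahn2025} is, at the truth,
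\[
\{1-r(A_0)\}\{V_1-\mu_0(A_0)\},\qquad V_1=\mu_1(A_0,A_1+\delta).
\]
Adding $\epsilon a_0$ to $\mu_1$ changes its mean by $\epsilon E[\{1-r(A_0)\}A_0]=-\epsilon\delta$. The score is therefore not orthogonal to $\mu_1$; the proof given there treats $V_1$ as fixed. Since $V_1-\mu_0=\psi_1A_1$, the variance stated there for $\psi_0$ is $\psi_1^2(e^{\delta^2}-1)/\delta^2$. For large $\sigma$ this is below the Cram\'er--Rao bound $\sigma^2$ of the normal linear model. Our score uses the parametric blips in place of fitted pseudo-outcomes. By (\ref{eq:homo}), the resulting variance is $\omega^{-1}\operatorname{diag}(\sigma^2+\psi_1^2,\sigma^2)$.

\section{Discussion and Future Work}\label{sec:disc}
An SNMM for an MTP compares treatment values that the policy connects. Adjusting for the orbit of treatment along with the history turns these comparisons into regression problems. Theorem \ref{thm:minimax} shows that nothing more can be extracted without knowing more about the nuisance functions than the accuracy of their fits.

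Several questions remain. Our lower bounds assume bounded variables, and we have not found the exact constant when some $\sqrt n\,\alpha_t\beta_t$ has a finite positive limit. The optimal set $S$ depends on the nuisance rates, and we do not select it from the data. Under parallel trends our optimality claims concern one horizon at a time. Finally, all of our results assume a correct blip model at every visit, and it would be useful to understand the estimands under misspecification.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:model}}
\begin{proof}
Evaluate all blips and primitives at $\psi^*$. By (\ref{eq:exch}) and (\ref{eq:snmm}), $E[Y^{(j)}-Y^{(j-1)}|\cF_j]=\gamma_j$. Summing over all $j$ gives the formula for $E[Y(g)]$. Summing over $j>t$ gives $E[Y-\sum_{j>t}\gamma_j|\cF_t]=\mu_t$. Thus $E[U_t|\cF_t]=\mu_t-\Gamma_t$, which is invariant by (\ref{eq:snmm}) and (\ref{eq:prim}).

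Conversely, write $E[U_t|\cF_t]=b_t$ with $b_t$ invariant. Put $\mu_t=\Gamma_t+b_t$ and $Y^{(t)}=Y-\sum_{j>t}\gamma_j$. Then (\ref{eq:snmm}) holds, $E[Y^{(t)}|\cF_t]=\mu_t$, and $E[Y^{(t-1)}|\cF_t]=\mu_t-\gamma_t$, which gives (\ref{eq:exch}).

Finally, we verify the remark following the lemma. Equation (\ref{eq:exch}) implies $\mu_t=E[V_{t+1}|\cF_t]$, where $V_K=Y$ and $V_t=\mu_t(H_t,g_t(H_t,A_t))$. Under positivity this recursion determines the $\mu_t$ almost surely, and it is the one used by \citet{shahn2025}. In the other direction, regressions defined by this recursion satisfy (\ref{eq:exch}) with $Y^{(t)}=V_{t+1}$. Under positivity it is also enough that (\ref{eq:snmm}) hold almost surely. Indeed, $f=\mu_t-\Gamma_t$ then agrees almost surely with its composition with each iterate of $g_t$. The limit superior of these compositions, set to zero where infinite, is an invariant version of $f$.
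\end{proof}

\subsection{Proof of Theorem \ref{thm:dr}}\label{app:dr}
We use the following standard fact twice.

\begin{lemma}\label{lem:root}
Let $\psi_n$ converge to the center of a ball. Let $\Phi_n$ be random $C^2$ maps whose second derivatives are $O_p(1)$ uniformly on the ball. Suppose $\Phi_n(\psi_n)=o_p(1)$ and $\partial\Phi_n(\psi_n)=-G+o_p(1)$ with $G$ invertible. Then, with probability tending to one, $\Phi_n$ has a root at distance $o_p(1)$ from $\psi_n$. Every such root satisfies $\hat\psi-\psi_n=\{G^{-1}+o_p(1)\}\Phi_n(\psi_n)$.
\end{lemma}
\begin{proof}
On the closed ball of radius $2|G^{-1}\Phi_n(\psi_n)|$ about $\psi_n$, the map $\psi\mapsto\psi+G^{-1}\Phi_n(\psi)$ has derivative $o_p(1)$. With probability tending to one it is a $\frac12$-contraction of this ball into itself, and its fixed point is a root. For any root as in the statement, Taylor's theorem gives $0=\Phi_n(\psi_n)-\{G+o_p(1)\}(\hat\psi-\psi_n)$.
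\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dr}]
\textbf{Step 1: Bias.} By (\ref{eq:star}), $E[U_t(\psi^*)|\cF_t]=b_t$. Conditioning on $\cF_t$ and then on $\cG_t$ gives (\ref{eq:bias}). Its right side is bilinear in $(d'-d,b'-b)$, which gives orthogonality.

\medskip\noindent\textbf{Step 2: The equation at $\psi^*$.} Fix a fold, condition on its training data, and let $\hat\phi(\psi)$ be the function averaged in (\ref{eq:ee}). By H\"older's inequality,
\[
\|\hat\phi(\psi^*)-\phi_d\|_2\le\sum_t\big\{\|\hat d_t-d_t\|_4\|R_t\|_4+\|\hat d_t\|_4\|\hat b_t(\psi^*)-b_t\|_4\big\}=o_p(1).
\]
The mean of $\hat\phi(\psi^*)-\phi_d$ has norm at most $B_n=o_p(1)$, by (\ref{eq:bias}). Chebyshev's inequality in each fold gives $\Phi_n(\psi^*)=\Pn\phi_d+O_p(B_n)+o_p(n^{-1/2})$.

\medskip\noindent\textbf{Step 3: Derivatives.} We have $\partial\hat\phi(\psi^*)=-\sum_t\hat d_t\{W_t+\partial\hat b_t(\psi^*)\}^\top$, whose second moment is $O_p(1)$. Replacing $\hat d_t$ by $d_t$ changes its mean by $o_p(1)$. Also $E[d_t\,\partial\hat b_t(\psi^*)^\top]=0$, because $\partial\hat b_t(\psi^*)$ is invariant. Hence $\partial\Phi_n(\psi^*)=-G_d+o_p(1)$. The second derivatives of $\Phi_n$ are uniformly $O_p(1)$ by the H\"older and Markov inequalities. Lemma \ref{lem:root} now gives the expansion, and the central limit theorem gives normality. The same bounds give $\partial\Phi_n(\hat\psi)=-G_d+o_p(1)$ and $\Pn|\hat\phi(\hat\psi)-\phi_d|^2=o_p(1)$, so the sandwich estimator is consistent.
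\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}
\begin{proof}
\textbf{Step 1: Admissibility.} By induction, $v_t$ and $\bar v_t$ are bounded away from zero and infinity, and $x_t,\bar x_t,C_t\in L_4$. The definitions give
\begin{equation}\label{eq:center}
E[(x_t-\bar x_t)/v_t|\cG_t^S]=0,\qquad E[\bar v_t/v_t|\cG_t^S]=1.
\end{equation}
Hence $E[C_t|\cG_t^S]=C_{t-1}$. So $d^S$ is admissible and vanishes outside $S$.

\medskip\noindent\textbf{Step 2: A covariance identity.} Each $\varepsilon_t$ is $\cF_{t+1}$-measurable with $E[\varepsilon_t|\cF_t]=0$, and $R_t=\sum_{j\ge t}\varepsilon_j$. Therefore
\[
\phi_S:=\phi_{d^S}=\sum_tC_t\varepsilon_t.
\]
Put $\nu_t=\bar x_t-\bar v_tC_{t-1}$. This is $\cG_t^S$-measurable, and $\nu_K=0$. By (\ref{eq:back}) and (\ref{eq:forward}),
\begin{equation}\label{eq:key}
E[(W_t-\nu_t)-(W_{t+1}-\nu_{t+1})|\cF_t]=x_t-\nu_t-C_tE[\bar v_{t+1}|\cF_t]=\sigma_t^2C_t.
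\end{equation}
Orthogonality of martingale differences, followed by telescoping (\ref{eq:key}), gives
\[
E[R_t\phi_S|\cF_t]=\sum_{j\ge t}E[\sigma_j^2C_j|\cF_t]=X_t-\nu_t.
\]
If $d$ is admissible and vanishes outside $S$, then $E[d_t\nu_t^\top]=0$ for all $t$. Consequently
\begin{equation}\label{eq:cov}
E[\phi_d\phi_S^\top]=G_d.
\end{equation}

\medskip\noindent\textbf{Step 3: Information and optimality.} Taking $d=d^S$ in (\ref{eq:cov}) gives $G_{d^S}=\Sigma_{d^S}=\sum_tE[\sigma_t^2C_tC_t^\top]$. Evaluate $E[v_tC_tC_t^\top]$ once from the definition of $v_t$, and once from (\ref{eq:forward}) and (\ref{eq:center}). This gives
\[
E[\sigma_t^2C_tC_t^\top]+E[\bar v_{t+1}C_tC_t^\top]=E[(x_t-\bar x_t)(x_t-\bar x_t)^\top/v_t]+E[\bar v_tC_{t-1}C_{t-1}^\top].
\]
Summing over $t$ proves part 1, since $x_t=\bar x_t$ outside $S$. If $I_Sw=0$, then $w^\top\phi_S=0$, and $G_dw=0$ by (\ref{eq:cov}). So $I_S$ is invertible whenever $G_d$ is. In that case (\ref{eq:cov}) gives
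\[
0\preceq\Var(G_d^{-1}\phi_d-I_S^{-1}\phi_S)=G_d^{-1}\Sigma_dG_d^{-\top}-I_S^{-1}.
\]

\medskip\noindent\textbf{Step 4: Null space.} We have $I_Sw=0$ if and only if $w^\top x_t=w^\top\bar x_t$ for all $t$. If this equality holds at all visits after $t$, then (\ref{eq:back}) telescopes to $w^\top x_t=w^\top X_t$. It then holds at $t$ if and only if $w^\top X_t$ is $\cG_t^S$-measurable. By backward induction, $I_Sw=0$ if and only if $w^\top X_t$ is $\cG_t$-measurable for all $t\in S$, that is, $J_Sw=0$. For linear blips,
\begin{equation}\label{eq:linear}
E[U_t(\psi^*+w)|\cF_t]=b_t-w^\top X_t.
\end{equation}
Thus $(P,\psi^*+w)\in\cM$ if and only if $J_\cT w=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
The quantities $b_t$, $\varepsilon_t$, $\sigma_t^2$, $W_t$, $C_t$, $\nu_t$ and $\phi_S$ are now computed at $(P^\circ,\psi^\circ)$. They are bounded by (B1) and (B2). Put $\kappa=\max_t(\alpha_t+\beta_t)$, so that $\kappa\ll\zeta$. Applied to a random variable, $O(\cdot)$ denotes a bound in $L_\infty(P^\circ)$.

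We first construct a least favorable family for the model that imposes (\ref{eq:star}) only on $S$.

\begin{lemma}\label{lem:path}
For each $S$ and all small $w\in\mathbb R^p$, there is a law $Q_w$ such that $(Q_w,\psi^\circ+w)$ satisfies (\ref{eq:star}) at every $t\in S$, and
\[
dQ_w/dP^\circ=1+w^\top\phi_S+O(|w|^2).
\]
\end{lemma}
\begin{proof}
Put $R_t^w=U_t(\psi^\circ+w)-b_t+w^\top\nu_t$, $R_K^w=0$ and $\varepsilon_t^w=R_t^w-R_{t+1}^w$. Then $\varepsilon_t^w$ is $\cF_{t+1}$-measurable. Taylor's theorem and (\ref{eq:key}) give
\[
E^\circ[\varepsilon_t^w|\cF_t]=-\sigma_t^2w^\top C_t+O(|w|^2),\qquad E^\circ[\varepsilon_t\varepsilon_t^w|\cF_t]=\sigma_t^2+O(|w|).
\]
Hence $\lambda_t=-E^\circ[\varepsilon_t^w|\cF_t]/E^\circ[\varepsilon_t\varepsilon_t^w|\cF_t]$ equals $w^\top C_t+O(|w|^2)$. Define
\[
dQ_w/dP^\circ=\prod_t(1+\lambda_t\varepsilon_t).
\]
For small $w$, the $t$th factor is positive, is $\cF_{t+1}$-measurable, and has mean one given $\cF_t$. The product is therefore a density, and it has the stated expansion. Moreover,
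\[
E_{Q_w}[\varepsilon_t^w|\cF_t]=E^\circ[(1+\lambda_t\varepsilon_t)\varepsilon_t^w|\cF_t]=0.
\]
Summing over visits from $t$ onward gives $E_{Q_w}[U_t(\psi^\circ+w)|\cF_t]=b_t-w^\top\nu_t$, which is $\cG_t$-measurable for $t\in S$.
\end{proof}

The next lemma shows that such a law cannot be distinguished from a mixture of laws in the full model.

\begin{lemma}\label{lem:mix}
There is $c_0\in(0,1]$ such that the following holds for all large $n$ and every $S$. Let $(Q,\psi)$ satisfy (\ref{eq:star}) at every $t\in S$, and put $\Delta=\|dQ/dP^\circ-1\|_\infty$. Suppose that
\[
|\psi-\psi^\circ|\le\kappa,\qquad \Delta\le c_0\min_t\min(\alpha_t,\beta_t),\qquad \Delta+|\psi-\psi^\circ|\le c_0\alpha_t\beta_t\ \text{ for }t\notin S.
\]
Then there are finitely many laws $P_\xi$ with $(P_\xi,\psi)\in\cN_n$ such that the average of the product laws $P_\xi^n$ is within $1/n$ of $Q^n$ in total variation.
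\end{lemma}
\begin{proof}
Write $U_j=U_j(\psi)$. The constant $M$ may change between occurrences. It and the constants in $O(\cdot)$ depend only on $K$ and the bounds in (B1) and (B2), and not on $c_0$.

\medskip\noindent\textbf{Step 1: The starting law.} Suppose $\|dQ'/dP^\circ-1\|_\infty\le\Delta'\le\frac12$. By Bayes' formula, any conditional expectation of a bounded $f$ differs between $Q'$ and $P^\circ$ by at most $4\Delta'\|f\|_\infty$. With $u_j=E_Q[U_j|\cF_j]$, the hypotheses therefore give
\begin{gather}
\|b_j^Q(\psi)-b_j^{P^\circ}(\psi)\|_\infty\le Mc_0\alpha_j,\qquad\|\pi_j^Q/\pi_j^{P^\circ}-1\|_\infty\le Mc_0\beta_j\qquad(j\in\cT),\label{eq:start}\\
\|u_t-b_t\|_\infty\le Mc_0\alpha_t\beta_t\qquad(t\notin S).\label{eq:viol}
\end{gather}
We also note that two equivalent laws with the same $E[U_j|\cF_j]$ and the same $\pi_j$ have the same $E[U_j|\cG_j]$. Their density ratio on $\cF_j$ is $\cH_j$-measurable, so it cancels in Bayes' formula.

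\medskip\noindent\textbf{Step 2: Splitting at one visit.} Fix $t\notin S$. Let $Q'$ be a law with $dQ'/dP^\circ=1+O(\kappa)$ that has the same $u_t$ and $\pi_t$ as $Q$. In Steps 2 and 3, unmarked expectations are under $Q'$. Put
\[
e_j=E[U_j|\cH_{j+1}]-E[U_j|\cF_j],\qquad\tau_j=E[e_j^2|\cF_j].
\]
The $e_j$ are bounded and $E[e_jU_j|\cF_j]=\tau_j$. By (B2) and Step 1, $\tau_j\ge c/2$ for large $n$. Let
\[
\theta=\alpha_t/4,\qquad\bar u_t=E[u_t|\cG_t]=b_t^Q(\psi),\qquad z=(u_t-\bar u_t)/\theta.
\]
Then $E[z|\cG_t]=0$. Since $b_t$ is $\cG_t$-measurable, (\ref{eq:viol}) gives $\|z\|_\infty\le Mc_0\beta_t$. If $t\ge1$, define the $\cF_{t-1}$-measurable variables
\[
D=\frac{E[zU_{t-1}+\theta(1-z^2)|\cF_{t-1}]}{\tau_{t-1}},\qquad\lambda=\frac{-2D}{1+\sqrt{1+4\theta D}}.
\]
Both are $O(\kappa)$, and $\lambda-\theta\lambda^2+D=0$. If $t=0$, read $\lambda e_{t-1}$ as zero. Put
\[
Z'=\lambda e_{t-1}+z,\qquad Z=Z'+\theta(1-Z'^2)\,e_t/\tau_t,\qquad dQ^\pm=(1\pm Z)\,dQ'.
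\]
The variable $Z$ is $\cH_{t+1}$-measurable and $O(\kappa)$. It satisfies
\begin{equation}\label{eq:Z}
E[Z|\cF_t]=Z',\qquad E[Z|\cG_t]=E[Z|\cH_t]=\lambda e_{t-1},\qquad E[Z|\cF_{t-1}]=0\ \text{ if }t\ge1.
\end{equation}
For large $n$, $Q^+$ and $Q^-$ are thus probability laws. They average to $Q'$ and agree with it on $\cG_0$.

We have $E[ZU_t|\cF_t]=Z'u_t+\theta(1-Z'^2)$. By Bayes' formula,
\begin{equation}\label{eq:repair}
E_{Q^\pm}[U_t|\cF_t]=u_t\pm\theta\,\frac{1-Z'^2}{1\pm Z'}=u_t\pm\theta-\theta Z'=\bar u_t\pm\theta-\theta\lambda e_{t-1}.
\end{equation}
This is $\cG_t$-measurable, so both laws satisfy (\ref{eq:star}) at $t$. For large $n$ it differs from $b_t^Q(\psi)$ by at most $2\theta=\alpha_t/2$. By (\ref{eq:Z}), the treatment density at visit $t$ is multiplied by
\begin{equation}\label{eq:pi}
\frac{1\pm Z'}{1\pm\lambda e_{t-1}}=1\pm\frac{z}{1\pm\lambda e_{t-1}},
\end{equation}
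which is within $Mc_0\beta_t$ of one.

\medskip\noindent\textbf{Step 3: The other visits are unchanged.} We claim that $Q^\pm$ and $Q'$ have the same $E[U_j|\cF_j]$ and $\pi_j$ for every $j\ne t$. For $j>t$, this holds because $Z$ is $\cH_j$-measurable.

Let $j<t$. By (\ref{eq:Z}) the laws agree on $\cF_{t-1}$, so $\pi_j$ is unchanged. Since $U_{t-1}-U_t$ is $\cF_t$-measurable, $E[e_tU_{t-1}|\cF_t]=\tau_t$. Since $E[z|\cH_t]=0$, we have $E[Z'^2|\cF_{t-1}]=\lambda^2\tau_{t-1}+E[z^2|\cF_{t-1}]$. Therefore
\begin{align*}
E[ZU_{t-1}|\cF_{t-1}]&=\lambda\tau_{t-1}+E[zU_{t-1}|\cF_{t-1}]+\theta E[1-Z'^2|\cF_{t-1}]\\
&=\tau_{t-1}(\lambda-\theta\lambda^2+D)=0.
\end{align*}
As $U_j-U_{t-1}$ is $\cF_{t-1}$-measurable, it follows that $E[ZU_j|\cF_j]=0$. Together with $E[Z|\cF_j]=0$, this proves the claim.

\medskip\noindent\textbf{Step 4: Splitting at all visits outside $S$.} Start from $Q$. For each $t\notin S$ in turn, split every law obtained so far. Step 2 applies each time, because earlier splits preserve $u_t$ and $\pi_t$ and multiply the density by at most $K$ factors $1+O(\kappa)$. We obtain laws $Q^{(i)}$, $1\le i\le2^{K-|S|}$, that average to $Q$, agree with $Q$ on $\cG_0$, and satisfy (\ref{eq:star}) at $\psi$ at every visit.

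Each visit is altered by at most one split. By (\ref{eq:start}), (\ref{eq:repair}) and (\ref{eq:pi}), the two errors in (\ref{eq:radii}) at visit $j$ are at most $(Mc_0+\frac12)\alpha_j$ and $Mc_0\beta_j$ in supremum norm. Choose $c_0$ with $Mc_0\le\frac12$. Since $\kappa\ll\zeta$, each $(Q^{(i)},\psi)$ satisfies all the constraints of $\cN_n$ for large $n$, and does so in supremum norm.

\medskip\noindent\textbf{Step 5: Hiding the components.} By (B3), the sample space has a partition into $n^3$ sets $\Omega_l\in\cG_0$ of equal $P^\circ$-probability. For each vector $\xi=(\xi_l)$ of component indices, let $P_\xi$ coincide with $Q^{(\xi_l)}$ on $\Omega_l$. This is a probability law that agrees with $Q$ on $\cG_0$, and hence on $\cH_0$. Every other $\sigma$-field in the definition of $\cN_n$ contains $\cG_0$. On $\Omega_l$, the regressions and treatment density ratios of $P_\xi$ are therefore those of $Q^{(\xi_l)}$. By Step 4, $(P_\xi,\psi)\in\cN_n$.

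Draw the $\xi_l$ independently and uniformly. The average of $dQ^{(i)}/dQ$ over $i$ is one. So the average of $dP_\xi^n/dQ^n$ over $\xi$ is one whenever the $n$ observations fall in distinct cells. Two probability laws that coincide on an event differ in total variation by at most the probability of its complement. Here that probability is at most $\binom n2\max_lQ(\Omega_l)\le\binom n2\cdot2n^{-3}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\textbf{Step 1: Upper bounds.} Let $J_S$ be nonsingular, so that $I_S$ is too. Take any sequence $(P,\psi)\in\cN_n$, suppressing its index $n$. Define $b_t^{P^\circ}(\cdot)$ through a regular conditional law of $O$ given $\cG_t$. Then the function averaged in (\ref{eq:ee}) and its first two derivatives are bounded.

Put $f_t=b_t^P(\psi)-b_t^{P^\circ}(\psi)$. By (\ref{eq:star}), $E_P\Phi_n(\psi)=\sum_{t\in S}E_P[d_t^Sf_t]$. The variable $E^\circ[\Lambda|\cH_t]f_t$ is $\cG_t$-measurable and $E^\circ[d_t^S|\cG_t]=0$. Hence
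\[
E_P[d_t^Sf_t]=E^\circ\big[E^\circ[\Lambda|\cH_t]\,(\pi_t^P/\pi_t^{P^\circ}-1)\,d_t^Sf_t\big]=O(\alpha_t\beta_t)
\]
by the Cauchy--Schwarz inequality. Since $\zeta\to0$, Theorem \ref{thm:opt} gives $n\Var_P\Phi_n(\psi)\to I_S$ and $\partial\Phi_n(\psi)=-I_S+o_p(1)$. For the latter we use that $\partial b_t^{P^\circ}(\psi^\circ)$ is $\cG_t$-measurable. Lemma \ref{lem:root} shows that the root nearest $\psi^\circ$ is consistent and that
\[
\hat\psi_S-\psi=\{I_S^{-1}+o_p(1)\}\Phi_n(\psi)=O_p\Big(n^{-1/2}+\max_{t\in S}\alpha_t\beta_t\Big).
\]
The sequence was arbitrary and there are finitely many sets $S$, so the upper bound in part 3 follows. Under the conditions of part 1, the Lindeberg theorem gives $\sqrt n(\hat\psi_S-\psi)\rightsquigarrow N(0,I_S^{-1})$ along every such sequence. The maximal risk of $\hat\psi_S$ thus converges to the stated value.

\medskip\noindent\textbf{Step 2: The lower bound in part 1.} By Lemma \ref{lem:path}, the family $Q_w$ is differentiable in quadratic mean at zero, with score $\phi_S$ and nonsingular information $I_S$. For such a family, the local asymptotic minimax theorem \citep[Theorem 8.11]{vdv1998} states that every estimator sequence and bowl-shaped loss satisfy
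\[
\sup_F\ \liminf_n\ \max_{w\in F}E_{Q_{w/\sqrt n}}\,\ell\big(\sqrt n(\hat\psi-\psi^\circ)-w\big)\ge\int\ell\,dN(0,I_S^{-1}),
\]
where $F$ ranges over finite subsets of $\mathbb R^p$. For fixed $w$, the pair $(Q_{w/\sqrt n},\psi^\circ+w/\sqrt n)$ has $\Delta+|\psi-\psi^\circ|=O(n^{-1/2})$. It meets the hypotheses of Lemma \ref{lem:mix} for large $n$. The risk at this pair therefore exceeds the maximal risk over $\cN_n$ by at most $\|\ell\|_\infty/n$. This proves part 1. Note that this step used neither the continuity of $\ell$ nor any condition on $\alpha_t\beta_t$ for $t\in S$.

\medskip\noindent\textbf{Step 3: Part 2.} By Theorem \ref{thm:opt}, there is $w$ with $|w|=3m$ and $w^\top\phi_S=0$. Then $dQ_{w/\sqrt n}/dP^\circ=1+O(1/n)$. The $\chi^2$ divergence between the $n$-fold products is $\{1+O(n^{-2})\}^n-1\to0$. By Lemma \ref{lem:mix}, $(P^\circ)^n$ is within $o(1)$ in total variation of a mixture of product laws from $\cN_n$, all with parameter $\psi^\circ+w/\sqrt n$. Also $(P^\circ,\psi^\circ)\in\cN_n$. No estimate lies within $m/\sqrt n$ of both parameter values. The two error probabilities therefore sum to at least $1-o(1)$, which proves part 2.

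\medskip\noindent\textbf{Step 4: The lower bound in part 3.} Let $S'=\{t:\alpha_t\beta_t<\rho_n\}$. By the definition of $\rho_n$, the matrix $J_{S'}$ is singular. Choose a unit vector $w$ in its null space, and put $\psi=\psi^\circ+c_0\rho_nw$. By (\ref{eq:linear}), the pair $(P^\circ,\psi)$ satisfies (\ref{eq:star}) on $S'$. Lemma \ref{lem:mix} applies with the set $S'$, $Q=P^\circ$ and $\Delta=0$, because $\rho_n\le\kappa^2$ and $\rho_n\le\alpha_t\beta_t$ outside $S'$. The two-point argument of Step 3 gives
\[
\inf_{\hat\psi}\sup_{\cN_n}P(|\hat\psi-\psi|>c_0\rho_n/3)\ge\tfrac12-o(1).
\]
Next choose $c_1\in(0,c_0/3]$ so small that $N(0,I_\cT^{-1})$ gives probability at least $\frac12$ to $\{|x|>c_1\}$. Step 2, with $S=\cT$ and $\ell(x)=\mathbf 1\{|x|>c_1\}$, gives the same bound with $c_1n^{-1/2}$ in place of $c_0\rho_n/3$. For each $n$, $r_n$ equals $\rho_n$ or $n^{-1/2}$, so part 3 follows.
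\end{proof}

\end{document}
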